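# Rough simulators are easier: the optimal cost of Global-Local ABC with common random numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much approximate Bayesian computation (ABC) can gain by rerunning a black-box simulator with the same random seed. With $k$ summary statistics and tolerance $\varepsilon$, a sampler that gives each candidate a fresh seed needs at least order $\varepsilon^{-k}$ simulations per accepted move. We construct a Global-Local sampler whose global moves change the seed and whose local moves keep it while branching on ever finer parameter scales. It targets the ABC posterior exactly for every simulator and uses no derivatives. If the output for a fixed seed has roughness exponent $H$ in the $p$ parameters, the cost per effective sample is $\varepsilon^{-(k-p/H)}$ when $k>p/H$, and polylogarithmic in $1/\varepsilon$ otherwise. In the first regime we prove a lower bound for all algorithms that matches up to a constant. A rough implementation of a model can therefore be polynomially cheaper than a smooth one. For a class of chaotic time series of length $n$, the sampler conditions exactly on $k$ counts at cost $n^{5/2}$ up to logarithms, for every $k$. Fresh seeds require $n^{k/2}$.

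## 1 Introduction

Approximate Bayesian computation replaces likelihood evaluation by simulation. A parameter is retained when its synthetic data fall within distance $\varepsilon$ of the observation, an event we call a *hit*. With $k$ summary statistics, a hit has probability of order $\varepsilon^k$. This is the main obstacle to accurate ABC (Barber et al., 2015).

ABC-MCMC (Marjoram et al., 2003) concentrates simulations on plausible parameters. Later work studies one-hit kernels (Lee and Łatuszyński, 2014), the number of pseudo-samples (Bornn et al., 2017) and optimal proposals (Alsing et al., 2018). Building on Samsonov et al. (2022), Cao, Wang and Zhou (2024) combine three devices: global moves by iterated sampling importance resampling (i-SIR), decreasing tolerances, and local Langevin moves with gradients estimated by *common random numbers* (CRN). In all these methods a candidate must still hit with a fresh seed, so the exponent $k$ is unchanged.

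Reusing a seed makes the output a deterministic function of the parameter. Neal (2012) exploits this in epidemic models where the matching parameters can be computed. Meeds and Welling (2015), Forneron and Ng (2016) and Ikonomov and Gutmann (2020) locate them by optimization, and Meeds et al. (2015) take finite differences. Other methods open the black box and move its internal random variables (Graham and Storkey, 2017; Prangle et al., 2018). Generic uses of CRN work best when the output varies smoothly with the parameter. For jump processes it does not, and the irregular fixed-noise surfaces of chaotic models were a motivation for synthetic likelihood (Wood, 2010).

We ask what the best possible use of CRN is when seeds can be repeated but not modified. The answer is that roughness helps. If parameters at distance $\delta$ give outputs at distance about $\delta^H$, one seed sweeps out a set of dimension $\min(k,p/H)$ in data space. We show that this set can be searched, with exact posterior weights, in a bounded expected number of calls per seed. Up to logarithms, the resulting costs are as follows.

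| Simulator | Fresh seeds, per hit | Our sampler, per effective sample |
|---|---|---|
| Smooth, $H=1$ | $\varepsilon^{-k}$ | $\varepsilon^{-(k-p)_+}$ |
| Brownian or Poisson clocks, $H=1/2$ | $\varepsilon^{-k}$ | $\varepsilon^{-(k-2p)_+}$ |
| Roughness exponent $H$ | $\varepsilon^{-k}$ | $\varepsilon^{-(k-p/H)_+}$ |
| Chaotic series of length $n$, exact match | $n^{k/2}$ | $n^{5/2}$ |

The exponents in the first three rows are optimal in a local minimax sense. One algorithm attains all four rows. It needs a sufficient search depth, but not the value of $H$ or of a Lyapunov exponent.

The construction uses established tools: splitting and Russian roulette (Kahn and Harris, 1951), unbiased tree search (Knuth, 1975), and particle MCMC with Poisson offspring (Andrieu et al., 2010; Cąkała et al., 2021). The threshold $k=p/H$ is known to decide whether a Gaussian field hits points (Biermé et al., 2009). Grill et al. (2018) optimize a Brownian path with polylogarithmically many queries. Sweet et al. (2001) and Leitão et al. (2013) use multiscale perturbations to find rare chaotic trajectories. Our contributions are the sampler, its cost for rough and chaotic simulators, and the matching lower bound.

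Section 2 describes the sampler and Section 3 states its properties. Section 4 treats Gaussian, jump and chaotic simulators, and Section 5 concludes. The proofs are in the Appendix.

## 2 A Global-Local sampler with common random numbers

Let the prior $\pi$ be uniform on $\Theta=[0,1]^p$, after reparametrization if necessary. A *simulator* is a jointly measurable random function $F:\Theta\to\mathbb R^k$ with law $P$. Seeds label independent copies of $F$, and one *call* evaluates a chosen copy at a chosen parameter.

For an observation $y$ and $\varepsilon\in(0,1)$, put
$$
K(\theta)=\mathbb I\{|F(\theta)-y|\le\varepsilon\},\qquad Z_F=\int K\,d\pi,\qquad Z=E Z_F .
$$
We assume $Z>0$. The ABC posterior of $z=(\theta,x)$ is defined by
$$
\pi_\varepsilon(f)=\frac1Z\,E\int f(\theta,F(\theta))K(\theta)\,\pi(d\theta).
$$

### 2.1 Local moves with a fixed seed

Take nested finite partitions of $\Theta$ at levels $j=0,\dots,L$, and let $C_j(\theta)$ be the level-$j$ cell containing $\theta$, with $C_0(\theta)=\Theta$. Unless stated otherwise, the cells are dyadic cubes of side $2^{-j}$.

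Write $\Lambda=\log(e/\varepsilon)$, and define the truncated discrepancy
$$
d(\theta)=\min\{1,\max\{\varepsilon,|F(\theta)-y|\}\}.
$$
Set $w_0\equiv1$ and, for $1\le j\le L$,
$$
w_j(r)=\min\{j^2,L\}\,\min\{\log^2(e/r),\Lambda\}\;r^k,\qquad \varepsilon\le r\le1. \tag{1}
$$

> **Algorithm 1: one weighted candidate**
>
> 1. Take a new seed and use it for every call below. Generation $0$ is one particle, with position drawn from $\pi$ and weight $1$.
> 2. For $j=1,\dots,L$, treat each particle of generation $j-1$ independently. If it has position $\theta$ and weight $v$, call the simulator at $\theta$ and put $v'=w_j(d(\theta))$. Give it a $\mathrm{Poisson}(v/v')$ number of children. Each child has weight $v'$ and an independent position drawn from $\pi(\cdot\mid C_j(\theta))$.
> 3. Call the simulator at the particles of generation $L$. Let $\hat Z$ be the total weight of those that hit.
> 4. Return $(\hat Z,z)$, where $z=(\theta,F(\theta))$ is a hit chosen with probability proportional to its weight. If $\hat Z=0$, then $z$ is arbitrary.

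A particle that approaches the data splits, and one that moves away is likely to die. The factor $r^k$ in (1) offsets the rarity of discrepancy $r$, so no tolerance schedule is needed. The other two factors make the cost summable over levels and discrepancies.

### 2.2 The global move

The global move is i-SIR, with Algorithm 1 supplying the candidates.

> **Algorithm 2: one iteration of the chain**
>
> 1. Given the state $(\hat Z_0,z_0)$, run Algorithm 1 independently $N_b$ times to obtain $(\hat Z_i,z_i)$, $1\le i\le N_b$.
> 2. Move to $(\hat Z_i,z_i)$, $0\le i\le N_b$, with probability proportional to $\hat Z_i$. Stay if all weights vanish.

The chain may be started with $\hat Z_0=0$.

## 3 Properties

**Notations.** We use the maximum norm on $\Theta$ and the Euclidean norm on $\mathbb R^k$. Fix $A\ge1$ and $H\in(0,1]$, and write
$$
Q=p/H,\qquad J=\lceil H^{-1}\log_2(1/\varepsilon)\rceil,\qquad R=E\hat Z^2/Z^2 .
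$$
In this section, positive constants $c,C$ depend only on $A,H,k,p$.

**Assumption 1.** $P(|F(\theta)-y|\le r)\le Ar^k$ for all $\theta\in\Theta$ and $r\ge\varepsilon$.

A uniformly bounded likelihood suffices. Under this assumption, a method that uses fresh seeds needs on average at least $\varepsilon^{-k}/A$ calls per hit, however it chooses the parameters.

**Proposition 1.** *The following hold for every simulator and every choice of nested partitions.*

*(a) For bounded $f$, $E\{\hat Zf(z)\mid F\}=\int f(\theta,F(\theta))K(\theta)\,\pi(d\theta)$.*

*(b) Under Assumption 1, Algorithm 1 makes at most $1+7Ae^k$ calls on average, for all $\varepsilon$ and $L$.*

*(c) Let $\theta\sim\pi$. Given $\theta$, draw $\theta^{(j)}\sim\pi(\cdot\mid C_j(\theta))$ independently for $0\le j\le L$, and put $\theta^{(L+1)}=\theta$. Take these points independent of $F$. Then*
$$
E\hat Z^2=\sum_{j=0}^{L}E\Big[w_j\big(d(\theta^{(j)})\big)\,K(\theta)\,K(\theta^{(j+1)})\Big]. \tag{2}
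$$

The next proposition collects standard importance sampling bounds. Together with Proposition 1(b), it shows that an effective sample costs $O(R)$ calls.

**Proposition 2.** *Let $0\le f\le1$.*

*(a) For $N$ independent candidates, the estimator $\sum_i\hat Z_if(z_i)/\sum_i\hat Z_i$ of $\pi_\varepsilon(f)$, with $0/0=0$, has mean squared error at most $4R/N$.*

*(b) Algorithm 2 is reversible with respect to a law whose $z$-marginal is $\pi_\varepsilon$. One step from a state of weight $\hat Z_0$ brings $z$ within total variation distance $(\hat Z_0/Z+R)/N_b$ of $\pi_\varepsilon$.*

*(c) In stationarity, the average of $f$ over $T$ iterations has variance at most $(1+2R/N_b)/T$.*

We now define roughness with exponent $H$.

**Assumption 2.** For all $\theta,\theta',\theta''\in\Theta$,
$$
E\left[K(\theta)K(\theta')\left(1+\frac{|F(\theta'')-F(\theta)|}{\varepsilon+|\theta''-\theta|^H}\right)^{k}\right]\le A\,\varepsilon^k\min\left\{1,\frac{\varepsilon}{|\theta'-\theta|^H}\right\}^{k}.
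$$

The right side says that increments over distance $\delta$ are spread on a scale of at least $\delta^H$. The moment on the left says that, near a hit, they are not much larger than $\delta^H+\varepsilon$. The simulator need not be continuous, and the posterior need not be unimodal.

**Theorem 1.** *Suppose that Assumption 2 holds, $Z\ge\varepsilon^k/A$ and $L\ge J$. Then*
$$
R\le C\times\begin{cases}
L^2\Lambda, & k<Q,\\
L^2\Lambda^2, & k=Q,\\
\varepsilon^{-(k-Q)}+L^2\Lambda, & k>Q.
\end{cases}
$$

With $L=J$ the first bound is $O(\Lambda^3)$. If $H$ is unknown, $L=\lceil\Lambda^2\rceil$ is admissible for all small $\varepsilon$, and still gives $R\le C\varepsilon^{-(k-Q)}$ when $k>Q$.

For the lower bound, consider the posterior probability of $B=\{\theta:\theta_1<1/2\}$.

**Assumption 3.**

(i) Both $E\int_BK\,d\pi$ and $E\int_{B^c}K\,d\pi$ are at least $\varepsilon^k/A$.

(ii) $E[K(\theta)\{1-K(\theta')\}]\le A\varepsilon^{k-1}|\theta-\theta'|^H$ for all $\theta,\theta'$.

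Part (ii) says that a hit usually survives a parameter change much smaller than $\varepsilon^{1/H}$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $k>Q$ and $\varepsilon\le c$. For every $N\ge1$ there are two simulators with laws $P_\pm$, satisfying $1/2\le dP_\pm/dP\le3/2$, with the following property. For any estimator of the posterior probability of $B$ that uses at most $N$ seeds, under one of $P_\pm$ the error is at least*
$$
c\,\min\left\{1,\sqrt{\varepsilon^{-(k-Q)}/N}\right\}
$$
*with probability at least $1/6$. This holds even if the estimator sees the entire function $F$ for each seed.*

Both $P_\pm$ satisfy the assumptions with $2A$ in place of $A$, so Theorem 1 applies to them. For $k>Q$, the local minimax cost of a small error $\delta$ is therefore of exact order
$$
\varepsilon^{-(k-p/H)}\,\delta^{-2}.
$$
Gradients, learned proposals and surrogate models cannot improve this order.

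Our next result needs no lower bound on the increments. Imagine integrating $\theta$ out exactly for each seed. This ideal candidate has weight $Z_F$ and relative second moment $R_*=EZ_F^2/Z^2$. By Proposition 1(a), $R_*\le R$.

**Theorem 3.** *Suppose that, almost surely, $|F(\theta)-F(\theta')|\le A(\varepsilon+|\theta-\theta'|^H)$ for all $\theta,\theta'$. If $L\ge J$, then*
$$
R\le C\times\begin{cases}
R_*+L^2\Lambda\,\varepsilon^k/Z,&k>Q,\\
L^2\Lambda\,(R_*+\varepsilon^k/Z),&k=Q.
\end{cases}
$$

For uniformly Lipschitz simulators with $k\ge p$ that satisfy Assumption 1 and $Z\ge\varepsilon^k/A$, a bounded expected number of calls per seed thus does nearly as well as exact integration. The map $\theta\mapsto F(\theta)$ may be many-to-one or singular.

## 4 Examples

### 4.1 Gaussian fields and Poisson clocks

**Gaussian fields.** Let $F(\theta)=\zeta+m(\theta)+G(\theta)$, with independent terms. The vector $\zeta$ has a bounded density. The random function $m$ is arbitrary subject to $|m(\theta)-m(\theta')|\le a|\theta-\theta'|^H$. The $k$ coordinates of $G$ are i.i.d. centred Gaussian fields with
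$$
a^{-1}|\theta-\theta'|^{2H}\le\operatorname{Var}\{G_1(\theta)-G_1(\theta')\}\le a|\theta-\theta'|^{2H}.
$$
Assume that the density of $F(\theta)$ is bounded below near $y$, uniformly in $\theta$.

**Poisson clocks.** Let $V_1,\dots,V_p$ be independent, irreducible, continuous-time random walks on $\mathbb Z^k$, with jump rate one and bounded centred jumps. Set
$$
F(\theta)=n^{-1/2}\sum_{i=1}^pV_i\big(n(1+\theta_i)\big),\qquad \varepsilon=\frac1{2\sqrt n},
$$
and take $y\in n^{-1/2}\mathbb Z^k$ with $|y|\le a$. A hit is an exact match, so $\pi_\varepsilon$ is the exact posterior.

**Proposition 3.** *For all small $\varepsilon$, both simulators satisfy Assumptions 1–3 with $A$ independent of $\varepsilon$. For the Poisson clocks, $H=1/2$.*

Exact inference for the Poisson clocks therefore costs $\Theta(n^{k/2-p})$ calls per effective sample if $k>2p$, and a power of $\log n$ otherwise.

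The Gaussian class isolates the effect of roughness. With independent standard normal vectors $\zeta_i$ and Brownian motions $W_i$ in $\mathbb R^k$, compare
$$
G(\theta)=\sum_{i=1}^p\sqrt{1+\theta_i}\;\zeta_i\qquad\text{and}\qquad G(\theta)=\sum_{i=1}^pW_i(1+\theta_i).
$$
These give the same likelihood and the same ABC posterior, with $H=1$ and $H=1/2$ respectively. For $k>2p$, the optimal cost is $\varepsilon^{-(k-p)}$ for the smooth implementation and $\varepsilon^{-(k-2p)}$ for the rough one.

### 4.2 A chaotic time series

Let $T:\mathbb R\to\mathbb R$ be $C^2$, with $T'\ge\lambda>1$ and $T(x+1)-T(x)\in\mathbb Z$. It defines an expanding map of the circle. For $\theta\in[0,1]$, the simulator runs
$$
X_0=0,\qquad X_t=T(X_{t-1})+\theta+\xi_t,
$$
and reports only the counts
$$
S(\theta)=\sum_{t=1}^ng(X_t,\eta_t)\in\mathbb Z^k .
$$
The seed fixes the independent i.i.d. sequences $(\xi_t)$ and $(\eta_t)$.

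**Assumption 4.** The noise $\xi_t$ has a positive Lipschitz density on the circle. The function $g$ is bounded, $\mathbb Z^k$-valued and $1$-periodic in $x$. There are $a\ge1$ and an arc $I$ of positive length such that:

(i) $P\{g(x,\eta)\ne g(x',\eta)\}\le a|x-x'|$;

(ii) $\operatorname{Cov}g(x,\eta)\succeq a^{-1}I_k$;

(iii) $\operatorname{Cov}\{g(x',\eta)-g(x,\eta)\}\succeq a^{-1}I_k$ whenever $x'-x\in I$ modulo $1$.

For example, $S$ may record the first $k$ counts of a histogram of the noisy observations $X_t+\eta_t$ modulo $1$, with $k+1$ equal bins. Suppose that $\eta_t$ has a density on the circle bounded above and below. Then (i) and (ii) are immediate. For (iii), take shifts between one third and two thirds of a bin. The difference then takes each of the values $0,e_1,e_2-e_1,\dots,e_k-e_{k-1}$ with probability bounded below.

We apply the sampler to $F=S/\sqrt n$ with $\varepsilon=1/(2\sqrt n)$. It targets the exact posterior given the counts.

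**Theorem 4.** *Suppose that Assumption 4 holds, $n\ge3$ and $\beta\in(0,1)$. Constants may depend on the model and $\beta$, but not on $n$.*

*For every observation, a hit with fresh seeds takes at least $cn^{k/2}$ calls on average, and Algorithm 1 takes at most $C$. If the observation is drawn from the prior predictive law, each of the following holds with probability at least $1-\beta$.*

*(a) With dyadic cells and any fixed $L\ge C_0n$, where $C_0$ depends only on $T$,*
$$
R\le CL^2\sqrt n\,(\log n)^{k+1}.
$$
*For $L=O(n)$, this is $O\big(n^{5/2}(\log n)^{k+1}\big)$.*

*(b) Let $T(x)=bx$ for an integer $b\ge2$. With $L=\lceil\log_2n\rceil$ and level-$j$ cells of length $b^{-\lceil n(1-2^{-j})\rceil}$,*
$$
R\le C(\log n)^{k+3}.
$$

A very small change in $\theta$ preserves the early trajectory and changes the later one. The local moves therefore act as restarts from intermediate times, although the sampler never sees a trajectory. This uses parameters with $O(n)$ digits, and we assume that the simulator is evaluated exactly.

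## 5 Conclusion

Repeating seeds lowers the exponent of ABC from $k$ to $(k-p/H)_+$. One exact, derivative-free sampler attains this exponent, and no algorithm improves it in the local minimax sense. For the chaotic simulators considered here, the polynomial exponent does not grow with the number of summaries.

Several questions remain. Our constants can grow exponentially in $p$ and $k$, and we have not tested the method numerically. We do not claim that the logarithmic factors for $k\le p/H$, or the power $5/2$ in Theorem 4, are optimal. It would also be useful to treat state-dependent reaction networks and maps with critical points, such as the Ricker model.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Fix $F$. Let $\theta_0\sim\pi$ and $\theta_j\sim\pi(\cdot\mid C_j(\theta_{j-1}))$. Every $\theta_j$ has law $\pi$. Since the partitions are nested, the law of $\theta_L$ given $\theta_j$ is $\pi(\cdot\mid C_{j+1}(\theta_j))$ for $j<L$.

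The expected total weight of a particle's children equals its own weight. By induction, for $\varphi\ge0$,
$$
E\sum_{i\in\text{generation }j}v_i\,\varphi(\text{ancestral positions of }i)=E\varphi(\theta_0,\dots,\theta_j). \tag{3}
$$
Taking $j=L$ proves (a).

Each particle costs one call. By (3), after averaging over $F$, generation $j\ge1$ has expected size $E[1/w_j(d)]$, where $d=d(\theta)$ and $\theta\sim\pi$. The expected cost is therefore at most
$$
1+\sum_{j=1}^L\Big(\frac1{j^2}+\frac1L\Big)\,E\left[d^{-k}\Big(\frac1{\log^2(e/d)}+\frac1\Lambda\Big)\right].
$$
Split according to $e^{-i-1}<d\le e^{-i}$, with $0\le i\le\log(1/\varepsilon)$. There are at most $\Lambda$ such ranges. Range $i$ contributes at most $Ae^k\{(1+i)^{-2}+\Lambda^{-1}\}$ to the expectation. Since $(1+\sum_{j\ge1}j^{-2})^2<7$, this proves (b).

For (c), fix $F$ again. Let $u_j(\theta)$ be the average of $K$ over $C_j(\theta)$, and put $u_{L+1}=K$. Consider a particle $i$ of generation $j$ at position $\vartheta_i$. Its contribution $Y_i$ to $\hat Z$ has conditional mean $v_iu_{j+1}(\vartheta_i)$. For $j<L$, it is a compound Poisson sum, so
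$$
E(Y_i^2\mid v_i,\vartheta_i)=v_i^2u_{j+1}(\vartheta_i)^2+E\Big(\sum_{i'\text{ child of }i}Y_{i'}^2\;\Big|\;v_i,\vartheta_i\Big).
$$
For $j=L$, the identity holds without the last term. Summing over generations and using (3) gives
$$
E(\hat Z^2\mid F)=\sum_{j=0}^LE\big[w_j(d(\theta_{j-1}))\,u_{j+1}(\theta_j)^2\mid F\big],
$$
where the weight is $1$ for $j=0$.

Given their common level-$j$ cell, $\theta_{j-1}$ and $\theta_j$ are independent and uniform in it. For $j<L$, $u_{j+1}(\theta_j)^2$ is the probability that two independent points of $C_{j+1}(\theta_j)$ both hit. For $j=L$, it equals $K(\theta_L)$. This gives (2). ∎

### A.2 Proof of Proposition 2

Put $W=\hat Z/Z$, so that $EW=1$ and $EW^2=R$. Let $\hat f$ be the estimator in (a), and let $\bar W$ be the mean of the $W_i$. Then
$$
\hat f-\pi_\varepsilon f=(1-\bar W)(\hat f-\pi_\varepsilon f)+\frac1N\sum_{i=1}^NW_i\{f(z_i)-\pi_\varepsilon f\}.
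$$
The summands are centred by Proposition 1(a). Each of the two terms has $L^2$ norm at most $\sqrt{R/N}$, which proves (a).

Let $q$ be the law of a candidate $s=(\hat Z,z)$, and put $\tilde\pi=Wq$. Its $z$-marginal is $\pi_\varepsilon$, and $\tilde\pi(W)=R$. Algorithm 2 is the i-SIR kernel $\mathsf P$ with proposal $q$ and target $\tilde\pi$, so it is $\tilde\pi$-reversible (Andrieu et al., 2018). Jensen's inequality over the other $N_b-1$ weights gives
$$
\mathsf P(s,ds')\ge\frac{N_b}{W+W'+N_b-1}\,\tilde\pi(ds'). \tag{4}
$$
By Jensen's inequality again, the right side has mass at least $N_b/(W+R+N_b-1)$. This proves (b).

Let $\mathcal E$ be the Dirichlet form of $\mathsf P$. For $h\in L^2(\tilde\pi)$, write
$$
\operatorname{Cov}(f,h)=\tfrac12\iint\{f(s)-f(s')\}\{h(s)-h(s')\}\,\tilde\pi(ds)\tilde\pi(ds').
$$
Cauchy–Schwarz and (4) give
$$
\operatorname{Cov}(f,h)^2\le\tfrac12(1+2R/N_b)\,\mathcal E(h).
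$$
Take $h=(1+\tau-\mathsf P)^{-1}(f-\tilde\pi f)$, for which $\mathcal E(h)\le\operatorname{Cov}(f,h)$, and let $\tau\downarrow0$. The spectral measure $\nu$ of $f-\tilde\pi f$ then satisfies
$$
\int(1-x)^{-1}\nu(dx)\le\tfrac12(1+2R/N_b).
$$
Part (c) follows because $T^{-1}\sum_{s,t=1}^Tx^{|s-t|}\le2/(1-x)$ on $[-1,1)$. ∎

### A.3 Proofs of Theorems 1 and 3

Put $r_j=\max\{\varepsilon,2^{-jH}\}$. Thus $r_j=2^{-jH}$ for $j<J$, and $r_j=\varepsilon$ for $j\ge J$. From (1),
$$
w_j(r_j)\le\min\{L\Lambda,\;C(j+1)^4\}\,r_j^k. \tag{5}
$$
Moreover, for $d,r\in[\varepsilon,1]$,
$$
w_j(d)\le2w_j(r)\max\{1,d/r\}^k. \tag{6}
$$
For $d\ge r$, this holds because the logarithmic factor decreases. For $d=re^{-x}<r$, it follows from $(1+x)^2e^{-kx}\le2$.

Let $t_j$ denote the $j$th term of (2).

*Proof of Theorem 1.* If $\theta$ hits, then $d(\theta^{(j)})\le\varepsilon+|F(\theta^{(j)})-F(\theta)|$. Also $\varepsilon+|\theta^{(j)}-\theta|^H\le2r_j$. By (6) and Assumption 2,
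$$
t_j\le Cw_j(r_j)\,\varepsilon^k\,b_j,\qquad b_j=E\min\{1,\varepsilon|\theta^{(j+1)}-\theta|^{-H}\}^k .
$$
For $j\ge J$, use $b_j\le1$. By (5), these levels contribute at most $CL^2\Lambda\varepsilon^{2k}$ in total.

For $j<J$,
$$
b_j\le2^{(j+1)p}\int_{|v|\le2^{-j}}\min\{1,\varepsilon|v|^{-H}\}^k\,dv
\le C\times\begin{cases}(\varepsilon/r_j)^k,&k<Q,\\ \Lambda(\varepsilon/r_j)^k,&k=Q,\\ (\varepsilon/r_j)^Q,&k>Q.\end{cases}
$$
In the first two cases, (5) gives $t_j\le CL\Lambda\varepsilon^{2k}$ and $t_j\le CL\Lambda^2\varepsilon^{2k}$ respectively. In the third it gives
$$
t_j\le C(j+1)^4\,2^{-jH(k-Q)}\,\varepsilon^{k+Q},
$$
whose sum is at most $C\varepsilon^{k+Q}$. Sum over $j$ and divide by $Z^2\ge\varepsilon^{2k}/A^2$. ∎

*Proof of Theorem 3.* If $\theta$ hits, then $d(\theta^{(j)})\le Cr_j$. Hence
$$
t_j\le Cw_j(r_j)\,E[K(\theta)K(\theta^{(j+1)})].
$$
For $j\ge J$, bound the expectation by $Z$. These levels contribute at most $CL^2\Lambda\varepsilon^kZ$.

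For $j<J$, the pair $(\theta,\theta^{(j+1)})$ has density at most $2^{(j+1)p}$, so the expectation is at most $2^{(j+1)p}EZ_F^2$. By (5),
$$
t_j\le C\min\{L\Lambda,(j+1)^4\}\,2^{-jH(k-Q)}\,EZ_F^2 .
$$
Summing proves both bounds. ∎

### A.4 Proof of Theorem 2

We find a rare event for the seed that carries a fixed share of the posterior mass of $B$, and then perturb its probability.

Put $Y=\int_BK\,d\pi$, $Y'=\int_{B^c}K\,d\pi$ and $b=\pi_\varepsilon(B)$. Since $Z\le A\varepsilon^k$, Assumption 3(i) gives $1-b\ge A^{-2}$. The variable $U=(1-b)Y-bY'$ has mean zero.

*Step 1: hits occur in clusters.* Let $\ell\ge1$ be the least integer with $2^{-\ell H}\le\varepsilon/(4A^2)$. Let $u(\theta)$ be the average of $K$ over the dyadic cube of side $2^{-\ell}$ containing $\theta$. By Assumption 3(ii),
$$
E\int K\,\mathbb I\{u<1/2\}\,d\pi\le2E\int K(1-u)\,d\pi\le\frac{\varepsilon^k}{2A}.
$$
If $\theta\in B$ and $u(\theta)\ge1/2$, then $Y\ge\tau$, where $\tau=2^{-\ell p-1}\ge c\varepsilon^Q$. Consequently,
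$$
E[Y;\,Y\ge\tau]\ge\varepsilon^k/(2A). \tag{7}
$$

*Step 2: the two halves overlap little.* For a given $v$, the set of $\theta\in B$ with $\theta+v\in B^c$ has measure at most $\min\{1,|v|\}$. Assumption 2 and a change of scale give
$$
E[YY']\le A\varepsilon^{k+Q}\int_{\mathbb R^p}\min\{1,\varepsilon^{1/H}|v|\}\min\{1,|v|^{-kH}\}\,dv=o(\varepsilon^{k+Q}).
$$
The last step is dominated convergence, since $kH>p$.

Define $D=\{Y\ge\tau,\ Y'\le\tau/(2A^2)\}$. We have
$$
E[Y;\,Y'>\tau/(2A^2)]\le2A^2E[YY']/\tau=o(\varepsilon^k).
$$
Together with (7), this gives $E[Y;D]\ge\varepsilon^k/(4A)$ for small $\varepsilon$. On $D$ we have $U\ge Y/(2A^2)$. Therefore
$$
E[U;D]\ge cZ,\qquad P(D)\le EY/\tau\le C\varepsilon^{k-Q}. \tag{8}
$$

*Step 3: testing.* Set
$$
\phi=\mathbb I_D-P(D),\qquad t=\tfrac12\min\{1,(NP(D))^{-1/2}\},\qquad dP_\pm=(1\pm t\phi)\,dP.
$$
The densities lie in $[1/2,3/2]$, so the normalizing constants satisfy $Z_\pm\le3Z/2$. The posterior probabilities $b_\pm$ of $B$ satisfy
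$$
b_\pm-b=\frac{E_\pm U}{Z_\pm}=\pm\frac{t\,E[U;D]}{Z_\pm}.
$$
By (8), $b_+-b_-\ge ct$.

The Hellinger affinity of $P_+$ and $P_-$ is
$$
E\sqrt{1-t^2\phi^2}\ge1-t^2P(D)\ge1-\frac1{4N}.
$$
For $N$ independent copies it is at least $3/4$. The product laws are thus within total variation distance $\sqrt7/4<2/3$, and the two error probabilities of any test sum to more than $1/3$.

Any estimator using at most $N$ seeds is a possibly randomized function of these copies. Apply the testing bound to the rule that selects the nearer of $b_+$ and $b_-$. Under one of the two laws, the estimator errs by at least $(b_+-b_-)/2$ with probability at least $1/6$. The bound on $P(D)$ in (8) finishes the proof. ∎

### A.5 Proof of Proposition 3

For the Poisson clocks put $\zeta=V_1(n)/\sqrt n$. We use the following standard random walk estimates (Lawler and Limic, 2010, Chapter 2):
$$
\sup_xP\{V_i(t)=x\}\le C(1+t)^{-k/2},\qquad E|V_i(t)|^k\le C(1+t)^{k/2}. \tag{9}
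$$
The local limit theorem also gives $P\{V_i(t)=x\}\ge ct^{-k/2}$ for large $t$ and $|x|=O(\sqrt t)$. Apply it to $V_1$, after restricting the other walks to a ball of radius $C\sqrt n$. This proves Assumption 3(i) for the clocks. For the Gaussian model, that assumption follows from the density lower bound.

In both models $\zeta$ is independent of $F-\zeta$, and it gives mass at most $Cr^k$ to any ball of radius $r\ge\varepsilon$. This proves Assumption 1.

Write $\rho'=|\theta'-\theta|^H$ and $\rho''=|\theta''-\theta|^H$. After integrating over $\zeta$, Assumption 2 reduces to
$$
E\left[\mathbb I\{|F(\theta')-F(\theta)|\le2\varepsilon\}\Big(1+\frac{|F(\theta'')-F(\theta)|}{\varepsilon+\rho''}\Big)^k\right]\le C\min\{1,\varepsilon/\rho'\}^k. \tag{10}
$$
For $\theta'=\theta$ this is just a moment bound, so assume $\theta'\ne\theta$.

*Gaussian fields.* Condition on $m$, and write $G(\theta')-G(\theta)=\sigma U$, with $U$ standard normal and $\sigma\ge c\rho'$. Given $U$, the increment $G(\theta'')-G(\theta)$ has mean of norm at most $C\rho''|U|$ and covariance at most $C\rho''^2I_k$. The second factor in (10) therefore has conditional mean at most $C(1+|U|)^k$. The indicator confines $U$ to a ball of radius $2\varepsilon/\sigma$. Since $(1+|u|)^ke^{-|u|^2/2}$ is bounded and integrable, (10) follows.

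Given $(m,G)$, a hit at $\theta$ and a miss at $\theta'$ confine $\zeta$ to a set of volume at most $C\varepsilon^{k-1}|F(\theta')-F(\theta)|$. Taking expectations proves Assumption 3(ii).

*Poisson clocks.* Choose $i$ with $|\theta_i'-\theta_i|=|\theta'-\theta|$. Between $\theta_i$ and $\theta_i'$, choose two intervals of length $|\theta'-\theta|/4$, with disjoint interiors and on the same side of $\theta_i''$. Let $U_1,U_2$ be the corresponding increments of $V_i$. Then
$$
\sqrt n\{F(\theta'')-F(\theta)\}=\sigma U_1+\sigma U_2+U_3,
$$
where $\sigma\in\{-1,0,1\}$ is deterministic and $U_3$ is independent of $(U_1,U_2)$. By (9), each of the three terms has $k$th moment at most $C(1+n|\theta''-\theta|)^{k/2}$.

Bound the second factor in (10) by a constant times the sum of $1$ and the three normalized $k$th powers. Each summand leaves at least one of $U_1,U_2$ unused. Integrate first over that increment. By (9), the indicator contributes at most $C(1+n|\theta'-\theta|)^{-k/2}$. This proves (10).

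Finally, a hit at $\theta$ and a miss at $\theta'$ require a jump between the corresponding clock times. The probability is at most $C\varepsilon^k\min\{1,n|\theta'-\theta|\}\le C\varepsilon^{k-1}\rho'$, which is Assumption 3(ii). ∎

### A.6 Proof of Theorem 4

*Step 1: anti-concentration.* Let $V$ be a sum of independent, uniformly bounded random vectors, of which $M$ have covariance at least $a^{-1}I_k$. Then
$$
\sup_xP(V=x)\le C(1+M)^{-k/2}. \tag{11}
$$
This is Esseen's classical argument. Taylor expansion gives $|Ee^{is\cdot V}|\le e^{-cM|s|^2}$ on a fixed ball around $0$. Choose a bounded probability density $\chi$ on this ball with nonnegative Fourier transform. Then
$$
P(V=x)\le E\hat\chi(V-x)\le\int\chi(s)e^{-cM|s|^2}ds,
$$
which gives (11).

Conditioning on $\xi$ and using Assumption 4(ii), we get $P\{S(\theta)=x\}\le Cn^{-k/2}$. Assumption 1 follows for every observation, and with it both statements about expected calls.

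*Step 2: concentration.* The chain $X_t$ modulo $1$ has a transition density bounded below, uniformly in $\theta$. Let $\mu(\theta)$ be the stationary mean of $g(X_t,\eta_t)$.

By Doeblin's condition, the Poisson equation for $x\mapsto Eg(x,\eta)$ has a uniformly bounded solution. Each centred partial sum is therefore a martingale with bounded increments plus a bounded remainder. It follows that $E|S(\theta)-n\mu(\theta)|^2\le Cn$. Azuma's inequality and a union bound also show that, for each $\theta$, with probability at least $1-n^{-k}$,
$$
\Big|\sum_{t=s+1}^n\{g(X_t,\eta_t)-\mu(\theta)\}\Big|\le C\sqrt{(1+n-s)\log n}\quad\text{for all }0\le s\le n. \tag{12}
$$
The transition kernels are Lipschitz in $\theta$ in total variation. By Doeblin's contraction, so are their invariant laws. Hence $\mu$ is Lipschitz. If $T(x)=bx$, the uniform law is invariant for every $\theta$, and $\mu$ is constant.

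*Step 3: expansion in the parameter.* Fix $\xi$ and put $D_t=\partial_\theta X_t$. Then $D_1=1$ and $D_t=T'(X_{t-1})D_{t-1}+1$, so
$$
\lambda\le D_{t+1}/D_t\le\bar\lambda:=1+\sup T'.
$$
Differentiating again gives, for $t\ge2$,
$$
\frac{|D_t'|}{D_t^2}\le\frac{\|T''\|_\infty}{\lambda^2}+\frac1\lambda\frac{|D_{t-1}'|}{D_{t-1}^2}.
$$
Thus $|D_t'|\le\kappa D_t^2$ for a constant $\kappa\ge1$. Consequently,
$$
\Big|\frac1{D_t(\theta)}-\frac1{D_t(\theta')}\Big|\le\kappa|\theta-\theta'|,\qquad
\Big|\log\frac{D_t(\theta)}{D_t(\theta')}\Big|\le\kappa|X_t(\theta)-X_t(\theta')|. \tag{13}
$$

Let $\mathcal C$ be a cell of length $\delta$ containing $\theta$. Define
$$
m=\#\{1\le t\le n:\delta D_t(\theta)>1/(2\kappa)\},\qquad s=n-m.
$$
The times counted are the last $m$. For $1\le t\le s$, (13) gives $D_t\le2D_t(\theta)$ throughout $\mathcal C$. The image of the cell therefore has length
$$
|X_t(\mathcal C)|\le\lambda^{t-s}. \tag{14}
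$$
If $m\ge1$, then (13) also gives $1/D_{s+1}\le3\kappa\delta$ on $\mathcal C$. Hence
$$
1/(3\kappa)\le|X_{s+1}(\mathcal C)|\le\bar\lambda. \tag{15}
$$

In the next two steps, $\theta'$ is uniform in $\mathcal C$ and independent of the seed.

*Step 4: outputs in a cell are close.* We claim that, outside an event of probability $Cn^{-k}$,
$$
\min\{\sqrt n,\;|S(\theta')-S(\theta)|\}\le C\sqrt{1+m}\,\log n. \tag{16}
$$
If $\delta>1/n$, then $s\le C\log n$, so $1+m\ge cn$ and (16) is immediate.

Suppose that $\delta\le1/n$. Given $\theta,\theta'$ and $\xi$, the events that the two summands differ at times $t\le s$ are independent. Their probabilities sum to at most $C$, by (14) and Assumption 4(i). The number that occur has a bounded exponential moment, so it exceeds $k\log n$ with probability at most $Cn^{-k}$.

For the remaining $m$ summands, apply (12) to both parameters and use $m|\mu(\theta')-\mu(\theta)|\le C$. This proves (16).

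*Step 5: outputs in a cell rarely coincide.* We claim that
$$
P\{S(\theta')=S(\theta)\mid\theta,\xi\}\le C(1+m)^{-k/2}. \tag{17}
$$
Assume $m\ge1$, and let $M$ count the times $t\le n$ at which $X_t(\theta')-X_t(\theta)\in I$ modulo $1$. By (11) and Assumption 4(iii), it suffices to bound $E\{(1+M)^{-k/2}\mid\theta,\xi\}$.

Put $h=\min\{|I|/4,1/(3\kappa)\}$, choose an integer $r$ with $\lambda^rh\ge2$, and set $\tau_i=s+1+ir$. Starting from $\mathcal C$ at stage $0$, we construct nested partitions whose stage-$i$ pieces have images under $X_{\tau_i}$ of length in $[h,\bar\lambda]$. At stage $0$ this is (15).

A piece from stage $i-1$ has an image under $X_{\tau_i}$ of length in $[2,\bar\lambda^{r+1}]$. Cut this image into intervals with lengths in $[h,2h]$, and take their preimages as the new pieces. The image contains an integer translate of $X_{\tau_i}(\theta)+I$, and this translate contains one of the new intervals.

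By the second inequality in (13), $D_{\tau_i}$ varies by a bounded factor on the parent piece. The preimage of that new interval therefore occupies at least a fixed fraction $c$ of the parent. So, conditionally on the stage-$(i-1)$ piece containing $\theta'$, with probability at least $c$ its stage-$i$ piece forces $\tau_i$ to be counted in $M$.

It follows that $M$ stochastically dominates a $\mathrm{Binomial}(\lfloor(m-1)/r\rfloor,c)$ variable. A Chernoff bound gives $E\{(1+M)^{-k/2}\mid\theta,\xi\}\le C(1+m)^{-k/2}$, proving (17).

*Step 6: summing over observations.* For $1\le j\le L$, let $m_j$ be the value of $m$ for $C_j(\theta)$. Put $m_0=n$ and $m_{L+1}=0$. In both cases of the theorem,
$$
1+m_j\le C(1+m_{j+1}),\qquad0\le j\le L. \tag{18}
$$
In case (a), we have $m_1\ge n-C$, and halving a cell lowers $m$ by at most $\lceil\log2/\log\lambda\rceil$. Also $m_L=0$ for a suitable $C_0$, because $D_n\le\bar\lambda^n$. In case (b), $b^{t-1}\le D_t\le b^t$, so $m_j=n2^{-j}+O(1)$.

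Write $\hat Z_x$, $Z_x$ and $R_x$ for the quantities associated with observed counts $x\in\mathbb Z^k$. When (2) is summed over $x$, the factor $K(\theta)$ selects $x=S(\theta)$. Thus
$$
\sum_xE\hat Z_x^2=\sum_{j=0}^LE\big[w_j(d_j)\,\mathbb I\{S(\theta^{(j+1)})=S(\theta)\}\big],
$$
where $d_j$ is $|S(\theta^{(j)})-S(\theta)|/\sqrt n$ truncated to $[\varepsilon,1]$.

We always have $w_j(d_j)\le L\Lambda$. By (16), outside an event of probability $Cn^{-k}$,
$$
w_j(d_j)\le CL\Lambda(\log n)^k\Big(\frac{1+m_j}{n}\Big)^{k/2}.
$$
This also holds for $j=0$, where $w_0=1$. The right side depends only on $(\theta,\xi)$. Apply (17) at level $j+1$, which is trivial when $j=L$, and then apply (18). Since $\Lambda\le C\log n$,
$$
\sum_xE\hat Z_x^2\le CL^2(\log n)^{k+1}n^{-k/2}. \tag{19}
$$

*Step 7: typical observations.* The observed counts $Y$ satisfy $P(Y=x)=Z_x$. By Step 2 and Chebyshev's inequality, with probability at least $1-\beta/3$ they lie within $C\sqrt n$ of the curve $n\mu([0,1])$.

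This curve has length at most $Cn$, so its neighbourhood contains at most $N_0=Cn^{(k+1)/2}$ lattice points. In case (b) the curve is a point, and we may take $N_0=Cn^{k/2}$.

With $z_0=\beta/(3N_0)$, we obtain $P(Z_Y<z_0)\le2\beta/3$. For any $u>0$,
$$
P(R_Y>u,\ Z_Y\ge z_0)\le\sum_{x:Z_x\ge z_0}\frac{Z_xR_x}{u}\le\frac1{uz_0}\sum_xE\hat Z_x^2 .
$$
By (19), this is at most $\beta/3$ when $u=CN_0L^2(\log n)^{k+1}n^{-k/2}$. Substituting the two values of $N_0$ proves (a) and (b). ∎
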